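# Near-Optimal Interaction Complexity of Online Imitation Learning via Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning alternates between rolling out a policy and waiting for an expert to annotate the visited states. We determine how many such rounds are needed in classification-based online imitation learning (COIL) without realizability. For horizon $H$, recoverability constant $\mu$ and a policy class with a small separator set, Li and Zhang (2022) gave an oracle-efficient algorithm that has static regret $O(\mu H)$ and reaches estimation error $\epsilon$ in $O(\mu H^2/\epsilon)$ rounds, omitting factors that depend on the class. Our results are as follows: (1) under the same assumptions, $\tilde O(\sqrt H)$ rounds suffice, with only polylogarithmic dependence on $1/\epsilon$, no more annotations up to logarithmic factors, and fewer oracle calls; (2) the regret can be reduced to $\tilde O(\mu H^{1/4})$, even for dynamic regret; (3) both exponents of $H$ are optimal among all learners that use polynomially many episodes. Our policies mix the benchmark policies with weights that depend on the step. With step-independent weights, as in the earlier work, we obtain static regret $O(\mu\sqrt H)$.

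## 1 Introduction

In interactive imitation learning (IL), a learner asks an expert for advice on the states that its own policy reaches. Two costs matter: the number of annotations, and the number of adaptive rounds in which they are requested. Annotations within a round can be produced in parallel, but each new round needs a new deployment.

DAgger [RGB11] reduces interactive IL to online learning. Li and Zhang [LZ22] studied the resulting classification problem, COIL, for a class of $B$ policies that need not contain the expert. They assumed a classification oracle and a separator set of size $X$. Write $d_0=A\sqrt{X^3\ln B}$, where $A$ is the number of actions. Their algorithm Logger-ME has static regret $O(\mu Hd_0)$. It reaches estimation error $\epsilon$ with $O(\mu H^2d_0/\epsilon)$ rounds and $\tilde O(\mu^2H^2d_0\ln B/\epsilon^2)$ annotations. They left open whether these guarantees are optimal.

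Their later algorithm MFTPL-P [LZ24] replaces the separator set by a covering distribution, but takes order $\mu^2H^2/\epsilon^2$ rounds. Forward Training [RB10] takes only $H$ rounds, but learns each step separately and so uses $H$ times more annotations. To our knowledge, no general method with fewer than $H$ rounds was known for small $\epsilon$ and large policy classes.

**An overview of our results.** We let the mixture weights over the benchmark class depend on the step, and run one online learner along the steps of the episode. This gives $H$ rounds without the extra annotations of Forward Training (Section 3).

Our main algorithm, Stride, fixes about $\sqrt H$ steps per round (Section 4.1). For an arbitrary finite class it uses $\tilde O(\sqrt{H\ln B})$ rounds and $\tilde O(\mu^2H^2\ln B/\epsilon^2+H)$ annotations. With a separator set it has an oracle-efficient version with the same dependence on $\mu$, $H$ and $\epsilon$.

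Running Stride at increasing accuracy gives dynamic regret $\tilde O(\mu H^{1/4}(\ln B)^{3/4})$ for an arbitrary class, and $\tilde O(\mu H^{1/4}d_0)$ oracle-efficiently (Section 4.2). Neither bound grows with the number of online rounds.

Finally, we prove lower bounds that match the round and regret bounds for arbitrary classes up to logarithmic factors (Section 5). They hold for computationally unbounded learners with unrestricted output policies. Proofs and further related work are in the appendix.

## 2 Preliminaries

**Basic definitions.** We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for an indicator, and $\Delta(W)$ for the distributions on $W$. Scalar functions act on vectors coordinatewise, and $\mathbb E_uf=\langle u,f\rangle=\sum_hu[h]f[h]$. Unless stated otherwise, $\tilde O$ hides polylogarithmic factors in $H$, the inverse accuracy and the inverse failure probability.

**Episodic MDPs.** The MDP has horizon $H$, $S\ge2$ states and $A$ actions. It is layered, so each state determines its step. For a policy $\pi$, let $d^t_\pi$ be the law of the state at step $t$, let $d_\pi=\frac1H\sum_td^t_\pi$, and let $J(\pi)$ be the expected total cost.

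**Interactive IL.** The expert $\pi^E$ is deterministic, and its advantage function satisfies $|A^E(s,a)|\le\mu$. An annotation of $s$ is a vector $\zeta_E(s,\cdot)$ with
$$A^E(s,a)\le\zeta_E(s,a)\le\mu I(a\ne\pi^E(s)).$$
In one *interaction round*, the learner rolls out some episodes and then receives annotations of visited states of its choice. It does not observe costs. The benchmark class $\mathcal B$ consists of $B\ge2$ deterministic policies.

**Regret in COIL.** Let $F_\pi(\pi')=\mathbb E_{s\sim d_\pi}\mathbb E_{a\sim\pi'(\cdot|s)}\zeta_E(s,a)$, and define
$$\mathrm{Gap}(\pi)=F_\pi(\pi)-\min_{h\in\mathcal B}F_\pi(h).$$
The static and dynamic regrets of $\pi_1,\dots,\pi_N$ are
$$\mathrm{SReg}_N=\sum_nF_{\pi_n}(\pi_n)-\min_{h\in\mathcal B}\sum_nF_{\pi_n}(h),\qquad \mathrm{DReg}_N=\sum_n\mathrm{Gap}(\pi_n).$$
Thus $\mathrm{SReg}_N\le\mathrm{DReg}_N$. The performance difference lemma [KL02] states that $J(\pi)-J(\pi^E)=H\,\mathbb E_{s\sim d_\pi,a\sim\pi}A^E(s,a)$. Hence
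$$J(\pi)-J(\pi^E)\le\mu H\min_{h\in\mathcal B}\Pr_{s\sim d_\pi}\big(h(s)\ne\pi^E(s)\big)+H\,\mathrm{Gap}(\pi).\tag{1}$$
The two terms are the approximation error and the estimation error. We aim for $\mathrm{Gap}(\pi)\le2\mu\alpha$, so estimation error $\epsilon$ corresponds to $\alpha=\epsilon/(2\mu H)$.

**Oracle and separator set.** A cost-sensitive classification oracle takes examples $(s_i,c_i)$ with $c_i\in\mathbb R^A$ and returns a minimizer of $\sum_ic_i(h(s_i))$ over $\mathcal B$. Our oracle-efficient results use the same assumption as [LZ22].

**Assumption 1.** The learner is given a set $\mathcal X$ of $X$ states such that any two distinct policies in $\mathcal B$ disagree somewhere on $\mathcal X$.

## 3 Online learning along the steps of an episode

### 3.1 A step-wise mixed policy class

For $u\in\Delta(\mathcal B)$, let $\pi_u(a|s)=\sum_hu[h]I(h(s)=a)$. These policies form the mixed class $\Pi_{\mathcal B}$ of [LZ22].

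**Definition 1.** The class $\Pi^H_{\mathcal B}$ consists of the policies that follow $\pi_{v_t}$ at step $t$, for some weights $v_1,\dots,v_H\in\Delta(\mathcal B)$.

Define the reward vector $r(s)\in[0,1]^{\mathcal B}$ by $r(s)[h]=(\mu-\zeta_E(s,h(s)))/(2\mu)$. For $\pi\in\Pi^H_{\mathcal B}$, put $\theta_t=\mathbb E_{s\sim d_\pi^t}r(s)$. Then
$$\mathrm{Gap}(\pi)=\frac{2\mu}H\max_h\sum_{t=1}^H\big(\theta_t[h]-\langle v_t,\theta_t\rangle\big).\tag{2}$$
The vector $\theta_t$ depends only on $v_1,\dots,v_{t-1}$. So (2) is the regret of an online problem whose time index is the step.

### 3.2 Potentials and the forward pass

**Definition 2.** A *potential of size $d$* is a convex function $\Phi:\mathbb R^{\mathcal B}\to\mathbb R$ with subgradients $p(\Theta)\in\Delta(\mathcal B)$ of full support, such that $\Phi(0)\le d$, $\Phi(\Theta)\ge\max_h\Theta[h]$, and
$$\Phi(\Theta+G)\le\Phi(\Theta)+\ln\mathbb E_{p(\Theta)}e^G\qquad\text{for all }\Theta,G.\tag{3}$$

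We use two potentials. The *Hedge potential* $\ln\sum_he^{\Theta[h]}$ has size $\ln B$. The *separator potential* uses the Laplace perturbations of [SKS16].

**Lemma 1.** Under Assumption 1, let $\xi_{x,a}$ be independent Laplace variables of scale $2X$, and put $U_h=\Theta[h]+\sum_{x\in\mathcal X}\xi_{x,h(x)}$. Let $\Phi(\Theta)=\mathbb E\max_hU_h$, and let $p(\Theta)$ be the law of the maximizer. This is a potential of size
$$d=4X\big(\sqrt{2X\ln B}+\ln B\big).$$

Since $B\le A^X$, we have $d=O(\sqrt{X^3\ln B\ln A})=O(d_0)$. In our algorithms, $\Theta$ is always a weighted sum of vectors $r(s)$ plus a constant. A draw from $p(\Theta)$ then costs one oracle call.

From now on $d$ is the size of whichever potential is used. We fix $\alpha,\delta\in(0,1]$ and put
$$D=d+\ln(4BH^2/\delta).$$

**Proposition 2 (Forward pass).** There is an algorithm that, with probability at least $1-\delta$, outputs $\hat\pi\in\Pi^H_{\mathcal B}$ with $\mathrm{Gap}(\hat\pi)\le2\mu\alpha$. It uses $\min\{H,O(D/\alpha^2)\}$ rounds and $O(D/\alpha^2)$ episodes and annotations. With the separator potential it makes $\tilde O(DH\ln S/\alpha^2)$ oracle calls.

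## 4 Efficient algorithms with few interaction rounds

### 4.1 Stride: an algorithm with $\tilde O(\sqrt H)$ rounds

**Technical challenges.** To fix $L$ steps in one round, we must infer the state distributions of the new policy from episodes of the deployed policy. This works if their weights have squared distance about $1/L$ at each step. We could redeploy whenever the weights move farther, but the environment may force them to move often.

**Our approach.** We arrange that every forced redeployment yields negative regret. Within a round, let $G$ be the accumulated scaled reward. Stride plays exponential weights with exponent $2G$, but passes only $G$ to the potential. Its gain exceeds the growth of the potential by about
$$\tfrac12\ln\mathbb E_ue^{2G}-\ln\mathbb E_ue^G.$$
This quantity also measures how far the weights have moved. When it reaches about $1/L$, Stride raises an *alarm* and ends the round. A second test, the *jump test*, detects policies of very small weight that gain quickly. It secures a similar surplus in a single step.

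After $\tilde O(DL)$ alarms, the surplus covers the entire regret bound of a fresh run at half the learning rate. Stride then resets the potential and halves the rate. The surplus doubles at each reset and cannot exceed $H$, so there are $O(\log(2/\alpha))$ resets. This gives $H/L+\tilde O(DL)$ rounds, which we balance through $L$.

Stride-H uses the Hedge potential, and Stride-O uses the separator potential. Let $q=\lceil\log_2(64H/(\alpha\delta))\rceil$. Set $b=q$ for Stride-H and $b=q+\ln B$ for Stride-O. The other parameters are
$$L=\Big\lfloor\frac{\sqrt{H/(bD)}}{27q^2}\Big\rfloor,\qquad \tau=\frac1{10Lq^2},\qquad K=\Big\lceil\frac{288D}{\alpha^2H}\Big\rceil,\qquad \eta_0=\frac{4D}{\alpha H},$$
$$m=\Big\lceil\frac{36D}\tau\Big\rceil,\qquad \gamma=\frac{DL}{6H},\qquad T=\Big\lceil\frac{KL\ln(S+1)+q}{2\gamma^2}\Big\rceil.$$
If $L=0$, Stride runs the forward pass. Otherwise it runs Algorithm 1 for at most $3H/L$ rounds, and sets any remaining weights arbitrarily.

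---

**Algorithm 1: Stride**

Start the first *phase* with $t=0$, $\eta=\eta_0$ and $\Theta=0$. While $t<H$, run the following round.

1. Set $t_0=t$, $G=0$ and $u=p(\Theta)$. In Stride-H, let $\hat u=u$. In Stride-O, let $\hat u$ be the empirical distribution of $T$ independent draws from $u$.
2. Deploy the weights $(v_1,\dots,v_{t_0},\hat u,\dots,\hat u)$. For each $t'$ with $t_0<t'\le\min\{t_0+L,H\}$, collect a separate batch of $K$ episodes and have their states at step $t'$ annotated.
3. Repeat the following until an alarm is raised or no batch is left.
   - Increase $t$ by one and open batch $t$. Keep the state $s_t$ of each episode independently with probability $\min\{W/2,1\}$, where $W=\prod_{t_0<j<t}\pi_{v_j}(a_j|s_j)/\pi_{\hat u}(a_j|s_j)$.
   - Set $Y_t=\frac{2\eta}K\sum_{s\text{ kept}}r(s)$ and $g_t=Y_t-\ln\mathbb E_{\hat u}e^{G+Y_t}$. Add $g_t$ to $G$, and then set $w_t\propto\hat u\,e^{2G}$.
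   - If the jump test fires, set $v_t=z_t$ and raise an alarm. Otherwise set $v_t=w_t$, and raise an alarm if $\mathbb E_{\hat u}e^{2G}>1+\tau$.
4. Discard the unopened batches and add $G$ to $\Theta$. If this phase has had $m$ alarms, start a new phase with $\Theta=0$ and $\eta$ halved.

*Jump test of Stride-H:* it fires if $\mathbb E_ue^{g_t/\tau}>e$, and then $z_t\propto u\,e^{g_t/\tau}$.

*Jump test of Stride-O:* it fires if $\max_hg_t[h]>\tau$, and then $z_t$ is the point mass on a maximizer.

---

In Stride-O, the jump test costs one oracle call, and every expectation is a sum over the $T$ sampled policies.

**Theorem 3.** Run Stride-H for any finite class, or Stride-O under Assumption 1. Then:

1. with probability at least $1-\delta$, its output $\hat\pi\in\Pi^H_{\mathcal B}$ satisfies $\mathrm{Gap}(\hat\pi)\le2\mu\alpha$;
2. it uses at most $\min\{H,\,162q^2\sqrt{HbD}\}$ interaction rounds, which is $\tilde O(\sqrt{H\ln B})$ for Stride-H and $\tilde O(\sqrt{Hd\ln B})$ for Stride-O;
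3. it uses $O(D/\alpha^2+H)$ episodes and annotations;
4. Stride-O makes $\tilde O\big((D/\alpha^2+H)H\ln S\big)$ oracle calls.

### 4.2 Dynamic regret $\tilde O(\mu H^{1/4})$

In online round $n$, the learner commits to $\pi_n$ and uses one interaction round. As in Logger-ME, it may collect data with an auxiliary policy whose loss is not charged. Put $b_0=1$ for the Hedge potential and $b_0=\ln B$ for the separator potential, and let
$$\mathcal R=(Hb_0d^3)^{1/4}.$$

**Theorem 4.** For either potential and every $N$, there is an algorithm whose policies $\pi_1,\dots,\pi_N\in\Pi^H_{\mathcal B}$ satisfy
$$\mathrm{SReg}_N\le\mathrm{DReg}_N\le\mu\mathcal R\cdot\mathrm{polylog}(2H/\delta)$$
with probability at least $1-\delta$, and also in expectation. It uses $\tilde O(dN^2/\mathcal R^2+H)$ episodes and annotations. With the separator potential it makes $\tilde O((dN^2/\mathcal R^2+H)H\ln S)$ oracle calls. These resource bounds also hide logarithms of $N$.

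If every deployed policy is charged, a single run of Stride with $\alpha=1/N$ still gives dynamic regret $\tilde O(\mu\sqrt{Hb_0d})$, because each training round costs at most $2\mu$.

Li and Zhang proved that achieving dynamic regret $\mathrm{poly}(S,A,B)\,N^{1-c}$, for a constant $c>0$, is PPAD-hard within $\Pi_{\mathcal B}$. This does not conflict with Theorem 4, which uses $\Pi^H_{\mathcal B}$. Their static regret bound can also be improved without leaving $\Pi_{\mathcal B}$.

**Proposition 5.** Under Assumption 1, there is an algorithm that outputs $\pi_1,\dots,\pi_N\in\Pi_{\mathcal B}$ with $\mathrm{SReg}_N=O(\mu\sqrt H\,d)$ with probability at least $1-\delta$. It uses $2N$ interaction rounds, $O(N+N^2\ln(NB/\delta)/(Hd))$ annotations, and polynomially many oracle calls.

**Discussion and comparison.** Table 1 lists the resources needed for estimation error $\epsilon\le\mu\sqrt H$. The Forward Training row follows from uniform convergence applied separately at each step.

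| Algorithm | Assumption | Rounds | Annotations | Oracle calls |
|---|---|---|---|---|
| Logger-M [LZ22] | separator set | $\mu^2H^2/\epsilon^2$ | $\mu^2H^2/\epsilon^2$ | $\mu^4H^4/\epsilon^4$ |
| Logger-ME [LZ22] | separator set | $\mu H^2/\epsilon$ | $\mu^2H^2/\epsilon^2$ | $\mu^2H^5/\epsilon^3$ |
| MFTPL-P [LZ24] | covering distribution | $\mu^2H^2/\epsilon^2$ | $\mu^2H^2/\epsilon^2$ | $\mu^4H^4/\epsilon^4$ |
| Forward Training [RB10] | none | $H$ | $\mu^2H^3/\epsilon^2$ | $H$ |
| Stride-O | separator set | $\sqrt H$ | $\mu^2H^2/\epsilon^2$ | $\mu^2H^3/\epsilon^2$ |

*Table 1: Dependence on $\mu$, $H$ and $\epsilon$, up to logarithmic factors.*

The omitted factors do not change the comparison with Logger-ME. Stride never uses more than $H$ rounds, and the factor $d_0\ln B$ in the annotation count becomes $d=O(d_0)$. The regret falls from $O(\mu Hd_0)$ to $\tilde O(\mu H^{1/4}d_0)$.

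As in other DAgger-type guarantees, the approximation error in (1) is measured on the learner's own states. Its worst case is taken over one policy in $\Pi^H_{\mathcal B}$, while that of [LZ22] is taken over averages of $N$ occupancy distributions from $\Pi_{\mathcal B}$. We do not claim that either is always smaller. Proposition 5 has exactly the approximation term of [LZ22].

## 5 Lower bounds on interaction rounds and regret

In this section the learner knows $\mathcal B$, has unlimited computation, and may output arbitrary policies. It may adapt to observed transitions within a round. At the end of the round it receives annotations of all visited states.

**Theorem 6.** Let $B\ge4H$, $Q\ge1$ and $R\ge0$ be integers. Put
$$k=\lceil8\ln(16QH)\rceil,\qquad\beta=\Big\lfloor\frac{\ln B}{\ln(4H)}\Big\rfloor,\qquad n=(R+1)k,$$
and suppose that $n\le\frac1{16}\min\{H,\sqrt{\beta H}\}$. There is a class of at most $B$ policies, with two actions and a separator set of size at most $\log_2B$, for which the following holds. For every learner that uses at most $R$ rounds and $Q$ episodes and outputs $\pi_1,\dots,\pi_N$, some MDP and deterministic expert with $\mu=1$ give
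$$\mathbb E[\mathrm{SReg}_N]\ge\frac N{32}\min\Big\{1,\sqrt{\frac\beta{2n}}\Big\}.$$
In this instance, $\zeta_E(s,a)=A^E(s,a)=I(a\ne\pi^E(s))$.

The MDP is a chain of levels, and a policy passes a level only by acting in line with a hidden sign vector. With high probability, each round therefore reveals only one new level. A learner might try to earn negative regret by lingering at a level that it already knows. To prevent this, the expert's labels lean against the learner's past actions.

**Corollary 7.** Suppose that $\ln(4H)\le\ln B\le H$, $\mu\ge1$ and $\alpha<1/32$. Restrict learners to a sufficiently large polynomial number of episodes. In the worst case over classes of at most $B$ policies:

1. the number of rounds needed for expected gap at most $\mu\alpha$ is $\tilde\Theta(\min\{\ln B/\alpha^2,\sqrt{H\ln B}\})$;
2. with at most two interaction rounds per online round, the best bound on expected regret that holds for all $N$ is $\tilde\Theta(\mu H^{1/4}(\ln B)^{3/4})$, for both static and dynamic regret.

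## 6 Conclusion

The round complexity of COIL grows like $\ln B/\alpha^2$ until it reaches $\sqrt{H\ln B}$. Beyond that point, further accuracy costs only logarithmic factors. Under the separator assumption, an oracle-efficient algorithm attains the optimal exponent of $H$ in both rounds and regret.

We have not optimized the constants or logarithmic factors. The best oracle-efficient dependence on $X$ and $\ln B$ remains open, as does the optimal regret within $\Pi_{\mathcal B}$.

# Appendix

## A Additional related works

**Step-wise training.** Fixing a policy one step at a time is due to Ross and Bagnell [RB10]. Viano et al. [VMH+26] combine it with online learning within each step, assuming that the expert's value function is realizable. Both collect new data at every step.

**Learning with few deployments.** Farina and Perdomo [FP26] use cutting planes to find performatively stable mixtures. Their number of deployments is logarithmic in the accuracy and nearly linear in the parameter dimension, which for $\Pi_{\mathcal B}$ can be $B-1$. LazyHedge [HMQ25] reuses samples across Hedge updates and learns from $k$ fixed distributions in $\tilde O(\sqrt k)$ rounds. In our problem the distributions change with the policy. Our chain of levels follows the general pattern of lower bounds for parallel optimization [Nem94].

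**Algorithmic ideas.** Reusing episodes near a deployed policy is the idea behind trust-region methods [SLA+15]. Negative movement terms in regret bounds are familiar from optimistic online learning [RS13]. Taking a long step and retaining only part of it resembles the Lookahead optimizer [ZLHB19]. Proposition 5 uses the extragradient scheme of Logger-ME with a sharper continuity estimate.

**Perturbed leaders.** The potential view of perturbed leaders is from [ALST14], and approximating them by ensembles in COIL is from [LZ22]. The noise-shifting step in Lemma 1 is the argument used for private learning with separator sets in [NRW19]. The link between such stability and regret is developed in [AJL+19].

## B Deferred materials from Section 3

### B.1 Proof of Lemma 1

Each difference $U_h-U_{h'}$ with $h\ne h'$ has a density, so ties have probability zero. The function $\Phi$ is convex with subgradient $p(\Theta)$, and Jensen's inequality gives $\Phi(\Theta)\ge\max_h\Theta[h]$.

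A standard Laplace variable has moment generating function $(1-\lambda^2)^{-1}\le e^{2\lambda^2}$ for $0<\lambda\le1/2$. Therefore $\Phi(0)\le2X(\ln B/\lambda+2X\lambda)$. Taking $\lambda=\min\{1/2,\sqrt{\ln B/(2X)}\}$ gives $\Phi(0)\le d$.

To prove (3), write $p=p(\Theta)$ and $M_h=U_h-\max_{h'\ne h}U_{h'}$, so that $p[h]=\Pr(M_h>0)$. Add $z\ge0$ to each of the $X$ variables $\xi_{x,h(x)}$. By Assumption 1 this raises $M_h$ by at least $z$. It changes the joint density by a factor of at most $e^{z/2}$. Hence, for every $y$,
$$\Pr(M_h>y+z)\ge e^{-z/2}\Pr(M_h>y).$$
It follows that $p[h]>0$ and that
$$\Pr(-2z<M_h<0)\le(e^z-1)p[h],\qquad\Pr(0<M_h<2z)\le(1-e^{-z})p[h].\tag{4}$$

Let $h_0$ maximize $U$, and let $h_1$ maximize $U+G$. If they differ, then $U_{h_1}-U_{h_0}=M_{h_1}\le-M_{h_0}$. So in all cases
$$\max(U+G)-\max U-G[h_0]\le\sum_h\Big[\big(G[h]+\tfrac{M_h}2\big)_+I(M_h<0)+\big(-G[h]-\tfrac{M_h}2\big)_+I(M_h>0)\Big].$$
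The expectation of the $h$th summand is $\int_0^{G[h]}\Pr(-2z<M_h<0)\,dz$ if $G[h]\ge0$, and $\int_0^{-G[h]}\Pr(0<M_h<2z)\,dz$ otherwise. By (4), both are at most $p[h](e^{G[h]}-1-G[h])$.

Thus $\Phi(\Theta+G)-\Phi(\Theta)\le\mathbb E_pe^G-1$. Apply this to $G-\ln\mathbb E_pe^G$. Adding a constant to all coordinates adds the same constant to $\Phi$, so (3) follows. ∎

### B.2 Proof of Proposition 2

Let $M=\lceil CD/\alpha^2\rceil$ for a large absolute constant $C$. In this proof, put $P=\min\{M,H\}$, $K=\lceil M/P\rceil$, $n=\lceil H/P\rceil$ and $\lambda=\sqrt{D/M}$. Split $[H]$ into $P$ intervals of length at most $n$.

Start from $\Theta=0$ and process the intervals in order. For each interval $V$, repeat the following $K$ times.

1. Set $u=p(\Theta)$, and let $\hat u$ be an empirical distribution of draws from $u$. Use $\lceil M\ln(4SM/\delta)\rceil$ draws if $M\le H$, and one draw otherwise.
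2. Obtain an annotated state $s$ from a uniformly random step of $V$. The episode follows the fixed weights before $V$ and follows $\hat u$ on $V$.
3. Add $\lambda\rho\,r(s)$ to $\Theta$, where $\rho=|V|/n$.

For $t\in V$, let $v_t$ be the average of the $K$ distributions $\hat u$. Either $K=1$, or $|V|=1$ and the state distribution does not depend on $\hat u$. In both cases, one round supplies all $K$ states, and they have the correct distribution for the final policy.

There are $PK\le2M$ iterations. By (3) and Hoeffding's lemma, every $h$ satisfies
$$\sum\rho\big(r(s)[h]-\langle u,r(s)\rangle\big)\le d/\lambda+\lambda PK/8=O(\sqrt{DM}).$$

With probability at least $1-\delta/2$, replacing $u$ by $\hat u$ adds $O(\sqrt{DM})$. If $M\le H$, this holds because Hoeffding's inequality gives $\langle u-\hat u,r(s)\rangle\le M^{-1/2}$ for all states and iterations at once. If $M>H$, these terms are bounded martingale differences, and Azuma's inequality applies.

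Next replace each term by its conditional mean. By Azuma's inequality and a union bound over $h$, this adds $O(\sqrt{DM})$ with probability at least $1-\delta/2$. The conditional means sum to
$$\frac Kn\sum_t\big(\theta_t[h]-\langle v_t,\theta_t\rangle\big).$$
Since $n/K\le2H/M$, equation (2) gives $\mathrm{Gap}(\hat\pi)=O(\mu\sqrt{D/M})$, which is at most $2\mu\alpha$ for large $C$. The algorithm uses $P$ rounds, at most $2M$ annotations, and $\tilde O(MH\ln S)$ draws. ∎

## C Deferred materials from Section 4

### C.1 Deferred materials from Section 4.1

If $L=0$, then $H\le27q^2\sqrt{HbD}$, and Theorem 3 follows from Proposition 2. So assume $L\ge1$. We analyze Algorithm 1 without the cutoff, and show that with probability at least $1-\delta$ it finishes within $3H/L$ rounds. Each round fixes at least one step, so there are never more than $H$ rounds.

Put $\sigma^2=\eta_0^2/K$. We have $q\ge6$ and $H/L^2\ge729bDq^4$. The parameter choices therefore give
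$$18\sigma^2H\le D,\qquad\tau^2\ge128b\sigma^2,\qquad mq\le H/L.\tag{5}$$

Let $\mathbb E_t$ denote expectation given everything that the algorithm has inspected just before it opens batch $t$. This includes the current $\hat u$ and $\eta$, and $v_1,\dots,v_{t-1}$. Given this information, batch $t$ consists of $K$ independent episodes of the deployed policy. Define
$$\tilde\theta_t=\mathbb E_t[Y_t]/\eta,\qquad\nu_t=Y_t-\mathbb E_t[Y_t].$$
The normalization of $g_t$ ensures that $\mathbb E_{\hat u}e^G=1$ throughout each round.

We first show that the kept states represent the new policy accurately.

**Lemma 8.** For every $t$, we have $0\le\tilde\theta_t\le\theta_t\le\tilde\theta_t+\alpha/4$ coordinatewise.

*Proof.* Consider an earlier step $j$ of the same round, and let $G$ have its value after that step. No alarm was raised up to step $j$, so $v_j=w_j$ and $Z:=\mathbb E_{\hat u}e^{2G}\in[1,1+\tau]$.

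Under either jump test, each of the at most $L$ increments $g_i$ of $G$ satisfies $\mathbb E_{\hat u}e^{g_i/\tau}\le e$. The vector $G/(L\tau)$ is a convex combination of the vectors $g_i/\tau$ and $0$. Therefore
$$\mathbb E_{\hat u}e^{10q^2G}\le e,\qquad\mathbb E_{\hat u}(e^G-1)^2=Z-1\le\tau.$$

Let $f=e^{2G}/Z$ be the density of $v_j$ with respect to $\hat u$, and put $\psi=f^q-1-q(f-1)$. We bound $\mathbb E_{\hat u}\psi=\mathbb E_{\hat u}f^q-1$ on two sets.

- Where $G\le1/(4q)$, we have $f\le1+1/q$. Using $f^q\le e^{q(f-1)}$ and $e^x\le1+x+x^2$ for $x\le1$, we get $\psi\le q^2(f-1)^2$. Also $|f-1|\le2.1|e^G-1|+\tau$. This set contributes at most $q^2(2.1\sqrt\tau+\tau)^2\le5q^2\tau=1/(2L)$.
- Where $G>1/(4q)$, we have $f\ge1$. So $\psi\le e^{2qG}\le e^{10q^2G}e^{1/2-5q/2}$. This set contributes at most $e^{3/2-5q/2}\le1/(2L)$.

Hence $\mathbb E_{\hat u}f^q\le1+1/L$.

The ratio $\pi_{v_j}(a|s)/\pi_{\hat u}(a|s)$ equals $\mathbb E_{h\sim\hat u}[f[h]\mid h(s)=a]$. By Jensen's inequality, its $q$th moment under $a\sim\pi_{\hat u}(\cdot|s)$ is at most $1+1/L$ at every state. Conditioning step by step gives $\mathbb E_tW^q\le(1+1/L)^L\le e$.

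Finally, $\theta_t=\mathbb E_t[Wr(s_t)]$ and $\tilde\theta_t=\mathbb E_t[\min\{W,2\}r(s_t)]$. Each coordinate of their difference lies between $0$ and $\mathbb E_t(W-2)_+\le2^{1-q}e\le\alpha/4$. ∎

**Lemma 9.** With probability at least $1-\delta$, all of the following hold.

(a) For every $t$, $\langle w_t,\nu_t\rangle\ge-\tau/8$.

(b) For every interval $V\subseteq[H]$ and every $h$,
$$\sum_{t\in V}\big(\langle w_t,\nu_t\rangle-\nu_t[h]\big)\le D+\ln(4BH^2/\delta).$$

(c) For every $t$, $\ln\mathbb E_ue^{\nu_t/\tau}\le1/8$ in Stride-H, and $\max_h\nu_t[h]\le\tau/8$ in Stride-O.

(d) At the end of every round of Stride-O, $\mathbb E_ue^G\le1+\gamma e^{\max G}$.

*Proof.* Hoeffding's lemma gives, for every vector $a$ determined before batch $t$ is opened,
$$\mathbb E_te^{\langle a,\nu_t\rangle}\le e^{\sigma^2\|a\|_1^2/2}.\tag{6}$$
Let $\bar w_t\propto w_te^{-2\nu_t}$. This distribution is determined before batch $t$ is opened. The convex function $\varphi(x)=\ln\mathbb E_{\bar w_t}e^{x\nu_t}$ satisfies $\varphi(0)=0$ and $\varphi'(2)=\langle w_t,\nu_t\rangle$. Thus
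$$\langle\bar w_t,\nu_t\rangle\le\langle w_t,\nu_t\rangle\le\varphi(3)-\varphi(2)\le\varphi(3)-2\langle\bar w_t,\nu_t\rangle.\tag{7}$$

By (5), (6) and the first inequality in (7), statement (a) fails at a given step with probability at most $e^{-\tau^2/(128\sigma^2)}\le e^{-q}$.

For (b), equations (7) and (6), with $\|a\|_1\le6$, give
$$\mathbb E_te^{\langle w_t,\nu_t\rangle-\nu_t[h]}\le\mathbb E_{h'\sim\bar w_t}\mathbb E_te^{3\nu_t[h']-2\langle\bar w_t,\nu_t\rangle-\nu_t[h]}\le e^{18\sigma^2}.$$
The exponential of the sum in (b) therefore has mean at most $e^D$. By Markov's inequality and a union bound over $V$ and $h$, statement (b) fails with probability at most $\delta/4$.

In Stride-O, statement (c) fails at a given step with probability at most $Be^{-b}=e^{-q}$. In Stride-H, put $x=\tau^2/(8\sigma^2)\ge16q$. Jensen's and Markov's inequalities bound the conditional failure probability by
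$$e^{-x/8}\,\mathbb E_t\mathbb E_ue^{x\nu_t/\tau}\le e^{-x/16}\le e^{-q}.$$

For (d), the final $G$ of a round differs by a constant from $2\eta/K$ times a sum of at most $KL$ vectors $r(s)$. So $e^{G-\max G}$ belongs to a set of at most $(S+1)^{KL}$ vectors in $[0,1]^{\mathcal B}$. This set is fixed before $\hat u$ is drawn. By Hoeffding's inequality and the choice of $T$, every such vector $f$ satisfies $\mathbb E_uf\le\mathbb E_{\hat u}f+\gamma$, except with probability $e^{-q}$. Multiplying by $e^{\max G}$ gives (d).

The total failure probability is at most $\delta/4+3He^{-q}\le\delta$. ∎

Define the *surplus* of a round as
$$\Sigma=\sum_t\big(\langle v_t,g_t-\nu_t\rangle+\langle w_t,\nu_t\rangle\big)-\ln\mathbb E_ue^G.$$
The sum is over the steps fixed in that round, and $G$ has its final value.

**Lemma 10.** On the event of Lemma 9, every round satisfies $\Sigma\ge\frac\tau4I(\text{alarm})-2\gamma$.

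*Proof.* Let $Z_t=\mathbb E_{\hat u}e^{2G}\ge1$ be evaluated after step $t$, with $Z_{t_0}=1$. At a step without a jump, $v_t=w_t$ and the summand equals $\langle w_t,g_t\rangle$. Since $Z_{t-1}/Z_t=\mathbb E_{w_t}e^{-2g_t}$, Jensen's inequality gives
$$\langle w_t,g_t\rangle\ge\tfrac12(\ln Z_t-\ln Z_{t-1}).$$
So the steps without a jump contribute a nonnegative total. If the round ends with an alarm but no jump, they contribute at least $\frac12\ln(1+\tau)\ge\tau/4$.

*No jump.* In Stride-H, $\ln\mathbb E_ue^G=0$. In Stride-O, $e^{\max G}\le e^{L\tau}\le2$, so (d) gives $\ln\mathbb E_ue^G\le2\gamma$. The claim follows in both cases.

*A jump at step $t$ in Stride-H.* Again $\ln\mathbb E_ue^G=0$. Jensen's inequality and (c) give
$$\langle z_t,g_t-\nu_t\rangle\ge-\tau\ln\mathbb E_{z_t}e^{(\nu_t-g_t)/\tau}=\tau\big(\ln\mathbb E_ue^{g_t/\tau}-\ln\mathbb E_ue^{\nu_t/\tau}\big)\ge\tfrac78\tau.$$
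With (a), this yields $\Sigma\ge3\tau/4$.

*A jump at step $t$ in Stride-O.* Put $x=\max g_t>\tau$. By (a) and (c), this step contributes at least $x-\tau/4$. Since $\max G\le L\tau+x$, statement (d) gives $\mathbb E_ue^G\le1+2\gamma e^x$. Therefore
$$\Sigma\ge-\ln(e^{-x}+2\gamma)-\frac\tau4\ge1-e^{-\tau}-2\gamma-\frac\tau4\ge\frac\tau4-2\gamma.\qquad∎$$

**Proof of Theorem 3.** Work on the event of Lemma 9. Number the phases from $0$, so that phase $j$ has rate $\eta_j=2^{-j}\eta_0$. Let $a_j$ be its number of alarms, and put
$$\Gamma_j(h)=\sum_{t\text{ in phase }j}\big(\tilde\theta_t[h]-\langle v_t,\tilde\theta_t\rangle\big).$$
The vectors $\eta_j\tilde\theta_t$ and $g_t-\nu_t$ differ by a constant. Let $\Theta=\sum_tg_t$, and take all sums over phase $j$. Then
$$\eta_j\Gamma_j(h)=\Big(\Theta[h]-\sum_{\text{rounds}}\ln\mathbb E_ue^G\Big)+\sum_t\big(\langle w_t,\nu_t\rangle-\nu_t[h]\big)-\sum_{\text{rounds}}\Sigma.$$
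By Definition 2, the first term is at most $d$. By Lemma 9(b), the first two terms together are at most $2D$.

A round without an alarm fixes $L$ steps or reaches step $H$. So there are at most $2H/L$ such rounds in the whole run. By (5), each phase has at most $3H/L$ rounds. Since $2\gamma\cdot3H/L=D$, Lemma 10 gives
$$\eta_j\Gamma_j(h)\le3D-a_j\tau/4.$$
Call a phase *complete* if it has $m$ alarms. We conclude that
$$\Gamma_j(h)\le\frac{3D}{\eta_j}\ \text{ in every phase},\qquad\Gamma_j(h)\le-\frac{6D}{\eta_j}=-\frac{3D}{\eta_{j+1}}\ \text{ in a complete phase}.\tag{8}$$

*Accuracy.* If there is only one phase, then $\Gamma_0(h)\le3D/\eta_0=3\alpha H/4$. Otherwise, (8) shows that the last two phases have a nonpositive total, and that all earlier phases contribute negative amounts. By Lemma 8, replacing $\tilde\theta_t$ by $\theta_t$ adds at most $\alpha H/4$. Equation (2) now gives $\mathrm{Gap}(\hat\pi)\le2\mu\alpha$.

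*Rounds.* A complete phase $j$ satisfies $-H\le\Gamma_j(h)\le-\frac32\alpha H2^j$, so $2^j\le1/\alpha$. There are therefore at most $\log_2(1/\alpha)+2\le q$ phases, and at most $mq\le H/L$ alarms. The total number of rounds is at most $3H/L$, so the cutoff has no effect. Since $L\ge\sqrt{H/(bD)}/(54q^2)$, we have $3H/L\le162q^2\sqrt{HbD}$.

*Other resources.* Each round uses at most $KL$ episodes and annotations. The total is at most $3KH=O(D/\alpha^2+H)$. Stride-O makes at most $3HT/L+H$ oracle calls. Since $\gamma^{-2}=O(Hbq^4/D)=\tilde O(H)$, this is $\tilde O(KH^2\ln S)$. The cutoff makes all the resource bounds hold with probability one. ∎

### C.2 Deferred materials from Section 4.2

**Proof of Theorem 4.** Stage $0$ outputs any policy in $\mathcal B$. Stage $j\ge1$ trains a new policy with accuracy $2^{-j}$ and failure probability $\delta2^{-j}$. It uses whichever of Proposition 2 and Theorem 3 has the smaller round bound. During stage $j$, the learner commits to the output of stage $j-1$. Training stops after the first stage $j\ge0$ with $2^{-j}\le\mathcal R/N$, and that stage's output is used from then on.

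Stage $j$ lasts at most $R_j$ rounds, where
$$R_j\le H,\qquad R_j\le j^3\,\mathrm{polylog}(2H/\delta)\min\{d4^j,\sqrt{Hb_0d}\}.$$
With probability at least $1-\delta$, all stages succeed. Then
$$\mathrm{DReg}_N\le4\mu\sum_{j\ge1}2^{-j}R_j+2\mu\mathcal R.$$
The minimum of two numbers is at most their geometric mean, so $2^{-j}\min\{d4^j,\sqrt{Hb_0d}\}\le\mathcal R$. The terms with $j\le\log_2H$ therefore sum to at most $\mathcal R\,\mathrm{polylog}(2H/\delta)$. The remaining terms sum to at most $2$.

The positive part of the gap of stage $j$'s output has expectation at most $4\mu2^{-j}$. So the same calculation bounds the expected regret, up to a factor of two. Every stage $j\ge1$ that is run has $2^j\le2N/\mathcal R$. Summing the resources of these stages completes the proof. ∎

**Proof of Proposition 5.** Write $\theta(u)=\mathbb E_{s\sim d_{\pi_u}}r(s)$. In this proof, put $\eta=H^{-1/2}$ and $K=\lceil N\ln(16NB/\delta)/(Hd)\rceil$. Start from $\Theta=0$. In online round $n$, do the following.

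1. Set $x=p(\Theta)$. Let $\hat g$ be the average of $r$ over $K$ states drawn from $d_{\pi_{x'}}$.
2. Set $u=p(\Theta+\eta\hat g)$ and $\pi_n=\pi_{u'}$. Let $g$ be the average of $r$ over $K$ states drawn from $d_{\pi_n}$.
3. Add $\eta g$ to $\Theta$.

Here $x'$ and $u'$ are empirical distributions of $O((ANH)^2\ln(SAN/\delta))$ draws from $x$ and $u$. By Hoeffding's inequality, the following hold in all rounds with probability at least $1-\delta/2$:

- the action distributions of $x',u'$ are within $\ell_1$ distance $1/(NH)$ of those of $x,u$ at every state;
- both $\|\hat g-\theta(x)\|_\infty$ and $\|g-\theta(u)\|_\infty$ are at most $\xi=O(\sqrt{Hd/N})$.

By the chain rule and data processing, the trajectory laws of $\pi_u$ and $\pi_x$ have relative entropy at most $H\,\mathrm{KL}(u\|x)$. Pinsker's inequality gives $\|\theta(u)-\theta(x)\|_\infty^2\le H\,\mathrm{KL}(u\|x)/2$. Hence
$$\|g-\hat g\|_\infty^2\le H\,\mathrm{KL}(u\|x)+8\xi^2.$$
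By (3) and Hoeffding's lemma,
$$\Phi(\Theta+\eta g)\le\Phi(\Theta+\eta\hat g)+\eta\langle u,g-\hat g\rangle+\tfrac12\eta^2\|g-\hat g\|_\infty^2.$$
By (3) with $G=\ln(u/x)$, followed by convexity,
$$\Phi(\Theta)\ge\Phi(\Theta+G)\ge\Phi(\Theta+\eta\hat g)+\mathrm{KL}(u\|x)-\eta\langle u,\hat g\rangle.$$
Together, these show that $\Phi$ grows by at most $\eta\langle u,g\rangle+4\eta^2\xi^2$ per round. For every $h$,
$$\sum_n\big(g[h]-\langle u,g\rangle\big)\le d/\eta+4\eta N\xi^2=O(\sqrt H\,d).$$
Replacing $u$ by $u'$ adds at most $1$. Now replace $g$ by its conditional mean $\theta(u')$. By Azuma's inequality and a union bound over $h$, this adds $O(\sqrt{N\ln(2B/\delta)/K})=O(\sqrt{Hd})$ with probability at least $1-\delta/2$. Multiplying by $2\mu$ bounds $\mathrm{SReg}_N$. The algorithm uses $2NK$ annotations. ∎

## D Deferred materials from Section 5

### D.1 Proof of Theorem 6

**The policy class.** The actions are $\pm1$. Index $n$ coordinates by pairs $(\ell,j)\in[R+1]\times[k]$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge\max\{1,n/\beta\}$, and put $\kappa=\Lambda^{-1/2}$. The hypothesis on $n$ gives
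$$\kappa\ge\min\{1,\sqrt{\beta/(2n)}\}\ge4\sqrt{n/H}.\tag{9}$$

Concatenate any $\beta$ signed rows of the Sylvester–Hadamard matrix of order $\Lambda$, and retain the first $n$ coordinates. Let $\mathcal B$ be the set of all resulting vectors. Then $|\mathcal B|\le(2\Lambda)^\beta\le(4H)^\beta\le B$.

This set is closed under coordinatewise multiplication, so it is a binary linear code. Some $\log_2|\mathcal B|$ coordinates therefore determine a codeword. These give the separator set.

Every sign vector of length $\Lambda$ is a linear combination of Hadamard rows whose coefficients have $\ell_2$ norm $1$, and hence $\ell_1$ norm at most $\sqrt\Lambda$. Apply this to each block. It follows that for every $y\in\{\pm1\}^n$, some $u_y\in\Delta(\mathcal B)$ has mean $\kappa y$.

**The MDP and the expert.** Draw $y\in\{\pm1\}^n$ uniformly. Put $\lambda=\sqrt{n/H}$, $\phi(x)=\max\{-1,\min\{1,\lambda x\}\}$ and $\Omega=\lceil128Q/\kappa\rceil$.

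A state $(t,\ell,x,j,\omega)$ consists of a step $t$, a level $\ell\in[R+2]$, counters $x\in\{-H,\dots,H\}^k$, a context $j\in[k]$ and a tag $\omega\in[\Omega]$. An episode starts with $\ell=1$ and $x=0$. At every step, $j$ and $\omega$ are fresh and uniform.

Action $a$ adds $a$ to $x_j$. If $\ell\le R+1$ and the updated counters satisfy
$$\sum_{i=1}^ky_{\ell,i}\,\phi(x_i)\ge k/2,\tag{10}$$
then the level increases by one and the counters are reset to zero.

At a state of level $\ell\le R+1$, the policy $h\in\mathcal B$ plays $h_{\ell,j}$. The expert's actions at these states are drawn before training, independently given $y$, with means
$$\bar y(s)=\tfrac12\big(y_{\ell,j}-\phi(x_j)\big).$$
At level $R+2$, the expert and all benchmark policies play $+1$. The cost is $I(a\ne\pi^E(s))$. The expert's value is then zero, so $A^E$ equals the cost and $\mu=1$.

After training, choose $\hat\pi$ uniformly from $\pi_1,\dots,\pi_N$ and run one *test episode* with it.

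**The last level is rarely reached.** Regard the test episode as round $R+1$. Consider a modified experiment in which level $i$ cannot be passed during round $i$.

In this experiment, annotations received before round $i$ concern only levels below $i$. Transitions through round $i$ depend only on $y_1,\dots,y_{i-1}$. All counters in round $i$ are therefore independent of $y_i$. By Hoeffding's inequality, a given step of round $i$ at level $i$ satisfies (10) with probability at most $e^{-k/8}$.

The real and modified experiments can be coupled to agree until this first happens. So the real test episode reaches level $R+2$ with probability at most
$$(Q+1)He^{-k/8}\le1/8.\tag{11}$$

**Reduction to the mean labels.** Let $\sum'_t$ denote a sum over the test steps at levels at most $R+1$. For signs $a$ and $e$, we have $I(a\ne e)=(1-ae)/2$. The comparator $u_y$ has zero loss at level $R+2$. Therefore
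$$\frac{\mathbb E[\mathrm{SReg}_N]}N\ge\frac1{2H}\,\mathbb E\sum\nolimits'_t(\kappa y_{\ell_t,j_t}-a_t)\,\pi^E(s_t).$$

Condition on $y$, the training transcript, the learner's randomness and the test trajectory. The expert's action at a state that was not visited in training still has mean $\bar y(s)$. Because of its tag, each test state was visited in training with probability at most $Q/\Omega$. Replacing $\pi^E(s_t)$ by $\bar y(s_t)$ thus changes the right side by at most $2Q/\Omega\le\kappa/64$.

**The comparator's gain.** At every visited state of level at most $R+1$, inequality (10) is false. Averaging over the fresh context $j$ gives
$$\mathbb E_j\big[\kappa y_{\ell,j}\,\bar y(s)\big]=\frac\kappa2\Big(1-\frac1k\sum_jy_{\ell,j}\phi(x_j)\Big)\ge\frac\kappa4.$$
With (11), this yields $\mathbb E\sum'_t\kappa y_{\ell_t,j_t}\bar y(s_t)\ge7\kappa H/32$.

**The learner's gain.** Fix a pair $(\ell,j)$ and let $\Psi(x)=\int_0^x(y_{\ell,j}-\phi(v))\,dv$. Then $\Psi(0)=0$, $\Psi\le1/(2\lambda)$, and $\Psi'$ is $\lambda$-Lipschitz. At a step with this level and context,
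$$2a\,\bar y(s)=a\Psi'(x_j)\le\Psi(x_j+a)-\Psi(x_j)+\lambda/2.$$
Telescope separately for each of the $n$ pairs. Every trajectory satisfies
$$\sum\nolimits'_ta_t\,\bar y(s_t)\le\frac n{4\lambda}+\frac{\lambda H}4=\frac{\sqrt{nH}}2.$$

**Conclusion.** Combining these bounds with (9),
$$\frac{\mathbb E[\mathrm{SReg}_N]}N\ge\frac{7\kappa}{64}-\frac14\sqrt{\frac nH}-\frac\kappa{64}\ge\frac\kappa{32}.$$
This is an average over instances. Some fixed $y$ and deterministic expert therefore satisfy the same bound. ∎

### D.2 Proof of Corollary 7

For the upper bound in part 1, apply Proposition 2 and Stride-H with accuracy and failure probability $\alpha/4$. The upper bound in part 2 is Theorem 4.

For the lower bounds, use Theorem 6 with feedback $\mu I(a\ne\pi^E(s))$, which multiplies all regrets by $\mu$. Here $\beta\le H$, and $k$ is logarithmic in the problem parameters.

Taking $N=1$ shows that expected gap at most $\mu\alpha$ requires
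$$(R+1)k\ge\min\Big\{\frac{\sqrt{\beta H}}{16},\frac\beta{2048\alpha^2}\Big\}.$$
This proves part 1.

For part 2, take the largest admissible $R$, which is $\tilde\Theta(\sqrt{H\ln B})$ for large $H$, and put $N=\lfloor R/2\rfloor$. The learner uses at most $R$ interaction rounds. Its expected static regret is therefore
$$\tilde\Omega\big(\mu\sqrt{R\ln B}\big)=\tilde\Omega\big(\mu H^{1/4}(\ln B)^{3/4}\big).$$
Its dynamic regret is at least as large. ∎
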